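# Closure Ordinals for HFL Model Checking with Integers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kobayashi, Tsukada and Watanabe reduce the verification of higher-order programs to HFL$_{\mathbf Z}$, a higher-order fixpoint logic with integers. For their reachability formulas, finitely many unfoldings of the least fixpoints suffice. We determine how far this extends, for modal-free formulas with computable primitives.

At a type of order $n\ge3$, every closed least fixpoint formula stabilises by stage $\beth_{n-3}^+$, and the formula of a one-line program attains this bound. For the valid formulas that their call-sequence analysis produces, at any order, the number of unfoldings needed is a recursive ordinal, with no recursive bound. For arbitrary formulas of order $n\ge2$, the exact bound is an ordinal $\gamma_n$: the supremum over $k$ of the least $\Sigma_k$-admissible $\alpha$ such that $L_\alpha$ satisfies "$\mathcal P^{n-2}(\omega)$ exists". The closure ordinals of order-$n$ formulas of type $\mathtt{int}\to\bullet$ are exactly the ordinals below $\gamma_n$, and the sets of integers definable at order $n$ are exactly those in $L_{\gamma_n}$.

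## 1 Introduction

The length of a fixpoint iteration can be measured in two ways. The *closure ordinal* of $\mu X.\varphi$ is the stage at which its approximants stop growing on all arguments. The *rank* of a valid formula is the number of times its least fixpoints must be unfolded to make it true. We determine the sharp bounds on both for HFL$_{\mathbf Z}$, the logic to which Kobayashi, Tsukada and Watanabe [KTW] reduce higher-order program verification.

Both measures matter in [KTW]. Its reachability reductions rest on a lemma saying that the $\omega$-th approximant agrees with the least fixpoint on *continuous* arguments. Its temporal reduction uses transfinite approximants, bounded only through the cardinality of the semantic domain, which can be $\beth_n$ at order $n$. Its conclusion observes that the alternation-free formulas are no harder than the verification problems they come from.

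For example, the termination of a countdown from 5 is expressed by
$$(\mu X.\lambda i.\ i=0\lor X\,(i-1))\ 5,$$
and six unfoldings prove it. If a program may replace $i$ by any of its predecessors in a well-order, the unfoldings have to follow that well-order. The question is thus how long the iterations encoded by a formula can be.

We consider modal-free formulas with computable primitives, and obtain three answers.

1. **Arbitrary arguments.** Closure ordinals at types of order $n\ge3$ are at most $\beth_{n-3}^+$, three exponentials below the cardinality bound. A reachability formula attains this value, so the restriction to continuous arguments in [KTW] cannot be dropped from order 3 on (Theorem 1).
2. **Formulas obtained from programs.** The ranks of valid call-sequence formulas have supremum $\omega_1^{\mathrm{CK}}$, the least non-recursive ordinal, whatever their order (Theorem 2).
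3. **Arbitrary formulas.** At order $n\ge2$, the supremum of the ranks is a countable ordinal $\gamma_n$, and $\omega_1^{\mathrm{CK}}<\gamma_2<\gamma_3<\cdots$. The sets of integers definable at order $n$ are those constructed before stage $\gamma_n$ of Gödel's hierarchy $L$ (Theorem 3).

The third is the main result. Together with the second, it measures how much of the logic the reductions leave unused. For its upper bound, we evaluate order-$n$ formulas in models with only $n-2$ power sets, where their denotations are proper classes. For its lower bound, we express known games of Montalbán–Shore and Aguilera–Kouptchinsky as formulas.

Section 2 fixes the logic, and Section 3 gives examples. Section 4 introduces a tool for the upper bounds. Sections 5–7 present the three theorems, and Sections 8 and 9 discuss related work and conclude. The full proofs are in the appendices.

## 2 HFL with Integers

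### 2.1 Syntax

We use HFL$_{\mathbf Z}$ without modal operators, over the one-state transition system. This is the target of the reachability and temporal reductions of [KTW]. Types and formulas are:
$$\tau::=\bullet\mid\sigma\to\tau\qquad\qquad\sigma::=\tau\mid\mathtt{int}$$
$$\varphi::=e\mid\mathbf{true}\mid\mathbf{false}\mid p(\tilde e)\mid\varphi\lor\varphi\mid\varphi\land\varphi\mid X\mid\mu X^\tau.\varphi\mid\nu X^\tau.\varphi\mid\lambda X^\sigma.\varphi\mid\varphi\,\varphi$$
Here $e$ is an integer expression. The primitive operations and predicates are the total computable ones, and we code pairs and words as integers.

The types $\bullet$ and $\mathtt{int}$ have order 0, and $\mathrm{order}(\sigma\to\tau)=\max(\mathrm{order}(\sigma)+1,\mathrm{order}(\tau))$. A formula has *order $n$* if all its subformulas have types of order at most $n$. Its arguments and $\lambda$-bound variables then have order at most $n-1$.

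Quantifiers over integers are definable by order-1 fixpoints. We write $\mathbf{if}\ p\ \mathbf{then}\ \varphi\ \mathbf{else}\ \psi$ for $(p\land\varphi)\lor(\neg p\land\psi)$, extended pointwise to function types. A hierarchical equation system (HES) abbreviates nested fixpoints, with the earlier equations outermost.

### 2.2 Semantics

Let $\mathcal D_{\mathtt{int}}=\mathbf Z$, ordered discretely. For $\tau=\sigma_1\to\cdots\to\sigma_m\to\bullet$, a *$\tau$-tuple* is an element of $\mathcal D_{\sigma_1}\times\cdots\times\mathcal D_{\sigma_m}$. The domain $\mathcal D_\tau$ consists of the upward-closed sets of $\tau$-tuples, ordered by inclusion. This is the uncurried form of the monotone function spaces of [KTW]. If $\sigma$ has order $j$, then $|\mathcal D_\sigma|\le\beth_j$, where $\beth_0=\aleph_0$ and $\beth_{j+1}=2^{\beth_j}$.

The connectives and fixpoints have their usual meaning, and
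$$[\![\lambda X.\varphi]\!]\rho=\{(d,y)\mid y\in[\![\varphi]\!]\rho[X\mapsto d]\},\qquad[\![\varphi_1\varphi_2]\!]\rho=\{y\mid([\![\varphi_2]\!]\rho,y)\in[\![\varphi_1]\!]\rho\}.$$
A closed formula of type $\bullet$ is *valid* if it is true. A closed formula of type $\mathtt{int}\to\bullet$ *defines* a set of integers.

The *dual* $\varphi^\perp$ exchanges $\land$ with $\lor$, $\mu$ with $\nu$, $\mathbf{true}$ with $\mathbf{false}$, and $p$ with $\neg p$. On values, put $i^\perp=i$ for integers and $d^\perp=\{y\mid y^\perp\notin d\}$ for predicates. Then $[\![\varphi^\perp]\!]\rho^\perp=([\![\varphi]\!]\rho)^\perp$. In particular, the sets definable at a given order are closed under complement.

### 2.3 Closure Ordinals and Ranks

For a monotone map $F$ on $\mathcal D_\tau$, let $F^\alpha=\bigcup_{\beta<\alpha}F(F^\beta)$.

**Definition 1.** Let $\mu X.\varphi$ be closed, and let $F$ be the map denoted by $\lambda X.\varphi$. The *closure ordinal* of $\mu X.\varphi$ is the least $\alpha$ with $F^\alpha=F^{\alpha+1}$.

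**Definition 2.** The *truncated semantics* $[\![\cdot]\!]^\alpha$ interprets every $\mu$ by the $\alpha$-th approximant, and keeps the other clauses. The *rank* of a valid formula $\varphi$ is the least $\alpha$ such that $[\![\varphi]\!]^\alpha$ is true.

By monotonicity, with $F$ as in Definition 1,
$$[\![\varphi]\!]^\alpha\rho\subseteq[\![\varphi]\!]\rho\qquad\text{and}\qquad[\![\mu X.\varphi]\!]^\alpha\subseteq F^\alpha.\tag{1}$$

## 3 Warming Up

**Example 1.** Let $\prec$ be a definable well-order of type $\beta$ on a definable set $W\subseteq\mathbf Z$, and put
$$\mathit{Acc}=\mu X.\lambda i.\ i\in W\land\forall j.\,(j\not\prec i\lor X\,j).$$
Its $\xi$-th approximant consists of the first $\xi$ elements of $W$. So its closure ordinal is $\beta$. By (1), the valid formula $\forall i.\,(i\notin W\lor\mathit{Acc}\,i)$ has rank at least $\beta$.

**Example 2.** The well-order can be passed as an argument:
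$$\mu X.\lambda A.\lambda i.\ \forall j.\,(A\,\langle j,i\rangle\lor X\,A\,j).$$
Take for $A$ the complement of a well-order of $\mathbf Z$. The iteration on this argument is as long as the well-order. So this order-2 formula does not stabilise at any countable stage.

**Example 3.** No quantifier is needed once the order is 3. The reachability reductions of [KTW] translate the function definition $\mathit{fix}\ g\ x=g\,(\mathit{fix}\ g)\,x$ to
$$\mu X.\lambda g.\lambda x.\ g\,(X\,g)\,x.\tag{2}$$
Its $\xi$-th approximant maps $g$ to $g^\xi$. The argument $g$ ranges over all monotone maps, including discontinuous ones.

## 4 Evaluation in a Transitive Set

Let $N$ be a transitive set that contains the hereditarily finite sets and is closed under pairing. We describe the value of a formula as seen from $N$.

Put $\mathcal D^N_{\mathtt{int}}=\mathbf Z$. Let $\mathcal D^N_\tau$ consist of the upward-closed sets of tuples over the domains $\mathcal D^N$ that are *members of $N$*. We write ${\uparrow}s$ for upward closure among these tuples.

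The value $[\![\varphi]\!]_N\rho$ is a set of such tuples, but need not belong to $N$. The clauses other than those for fixpoints are as in Section 2.2, with $d$ ranging over $\mathcal D^N_\sigma$. An application is thus empty if the value of its argument is outside $\mathcal D^N_\sigma$. For fixpoints, let $F(C)=[\![\varphi]\!]_N\rho[X\mapsto C]$.

- A *$\nu$-witness* is a set $s\in N$ with $s\subseteq F({\uparrow}s)$. The value $[\![\nu X.\varphi]\!]_N\rho$ is the union of ${\uparrow}s$ over all $\nu$-witnesses.
- A *$\mu$-witness* is a sequence $(s_\xi)_{\xi<\beta}\in N$ with $s_\xi\subseteq F({\uparrow}\bigcup_{\eta<\xi}s_\eta)$ for all $\xi$. The value $[\![\mu X.\varphi]\!]_N\rho$ is the union of all ${\uparrow}s_\xi$ over all $\mu$-witnesses.

For a fixed closed $\varphi$, membership in $[\![\varphi]\!]_N$ is expressed in $(N,\in)$ by one first-order formula, independent of $N$.

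To compare these values with the true ones, we define a logical relation $\preceq$. On integers it is equality. For a set $C$ of tuples over $\mathcal D^N$ and for $d\in\mathcal D_\tau$, we write $C\preceq d$ if $y\in C$ and $y\preceq y'$ (componentwise) imply $y'\in d$.

**Lemma 1.** *Let $\alpha$ be the least ordinal not in $N$. If $\rho\preceq\rho'$ pointwise, then $[\![\varphi]\!]_N\rho\preceq[\![\varphi]\!]^\alpha\rho'$. In particular, $[\![\varphi]\!]_N\subseteq[\![\varphi]\!]^\alpha$ for closed $\varphi$ of type $\bullet$ or $\mathtt{int}\to\bullet$.*

Appendix A contains the proof.

## 5 Closure Ordinals at Higher Types

We first ask when an iteration stabilises on all arguments.

**Theorem 1.** *Let $n\ge3$. Every closed formula $\mu X^\tau.\varphi$ with $\mathrm{order}(\tau)\le n$ has closure ordinal at most $\beth_{n-3}^+$, whatever the order of $\varphi$. Formula (2), at a suitable type of order $n$, has closure ordinal exactly $\beth_{n-3}^+$.*

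With Example 2, it follows that the largest closure ordinal at types of order 2 is $\omega_1$. For the upper bound, we apply Lemma 1 to the collapse of an elementary submodel. The submodel need only contain the domains of order at most $n-3$ in full. See Appendix B.

Individual closure ordinals at higher types can depend on the set-theoretic universe.

**Example 4.** Let $A,B:\mathtt{int}\to\bullet$. We regard $A$ as the code of a structure $(\mathbf Z,E)$, and use $B$ in place of $\neg A$. Let $\chi$ say that the structure is well-founded and is isomorphic to a limit level of $L$ in which every set is countable. This needs one inner $\mu$ and one first-order sentence. Consider
$$\mu X.\lambda A\,B\,i.\ \ (\exists j.\,Aj\land Bj)\ \lor\ \big((\forall j.\,Aj\lor Bj)\land\chi\land i\text{ is an ordinal}\land\forall j.(\neg\,jEi\lor X\,A\,B\,j)\big).$$
On an argument pair that is not complementary or fails $\chi$, the iteration stops by stage 1. On the other pairs, its length is the height of the structure. So the closure ordinal is $\omega_1^L$, and whether it is countable is independent of ZFC.

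## 6 Formulas Obtained from Programs

We turn to ranks, beginning with the formulas of [KTW, Section 7.1]. All temporal verification problems in that paper are reduced to these.

A program has functions $f_1,\dots,f_m$ with non-increasing priorities, one of which is $\mathbf{main}$. A *call* is a closed term $f_i\,\tilde u$ of ground type. We write $c\rightsquigarrow c'$ if $c$ reduces to $c'$ and the head symbol of $c'$ originates in the body unfolded at $c$. *Call-sequence analysis* asks whether, on every infinite $\rightsquigarrow$-path from $\mathbf{main}$, the largest priority seen infinitely often is even.

The *call-sequence formula* is the HES with one equation $f_i=\varphi_i$ for each function. It reads nondeterministic choice as conjunction, and binds $f_i$ by $\nu$ or $\mu$ according to whether its priority is even or odd. It is valid exactly when the analysis has a positive answer [KTW, Theorem 4].

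**Theorem 2.** *Every valid call-sequence formula has rank below $\omega_1^{\mathrm{CK}}$. The ranks are cofinal in $\omega_1^{\mathrm{CK}}$ already at order 1.*

The graph of calls is recursively enumerable, so it admits a ranking by recursive ordinals. Appendix C transfers this ranking to the higher-order approximants.

## 7 Arbitrary Formulas

Once both conjunction and disjunction are available, the order matters.

**Definition 3.** For $n\ge2$ and $k\ge1$, let $\alpha_{n,k}$ be the least $\alpha$ such that $L_\alpha$ satisfies KP with infinity, $\Sigma_k$-collection, $\Delta_k$-separation, and "$\mathcal P^{n-2}(\omega)$ exists". Let $\gamma_n=\sup_k\alpha_{n,k}$.

These ordinals are countable, and $\alpha_{2,1}=\omega_1^{\mathrm{CK}}$. For large $k$, the model $L_{\alpha_{n+1,k}}$ contains its own version of $L_{\omega_{n-1}}$, which satisfies the axioms for $n$ and every $k$. Hence $\gamma_n<\gamma_{n+1}$.

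**Theorem 3.** *Let $n\ge2$.*

1. *A set of integers is definable by a formula of order $n$ if and only if it belongs to $L_{\gamma_n}$.*
2. *The closure ordinals of the closed order-$n$ formulas $\mu X^{\mathtt{int}\to\bullet}.\varphi$ are exactly the ordinals below $\gamma_n$.*
3. *The ranks of the valid formulas of order $n$ are below $\gamma_n$ and cofinal in it.*

The next two subsections state the ingredients. Appendix D proves them and derives the theorem.

### 7.1 The upper bound

Lemma 1 says that evaluation in $N$ under-approximates the truth. It is exact if $N$ makes each formula or its dual true. This would be immediate if all the semantic domains were sets in $N$, by the Knaster–Tarski theorem.

In $L_{\alpha_{n,k}}$, however, the tuples of an order-$n$ type may form a proper class. We show that each membership in the value of a formula depends on only set-many tuples of each fixpoint variable. This makes the witnesses of Section 4 sufficient.

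**Lemma 2.** *Let $\varphi$ be a closed order-$n$ formula of type $\bullet$ or $\mathtt{int}\to\bullet$, with $n\ge2$. For all large $k$, with $\alpha=\alpha_{n,k}$, we have $[\![\varphi]\!]=[\![\varphi]\!]^\alpha\in L_\alpha$.*

### 7.2 The lower bound

For $A\subseteq2^\omega$, let $G(A)$ be the game in which players I and II alternately choose bits, and I wins if the resulting sequence is in $A$. We use the following result.

**Fact 1** ([MS] for $n=2$; [AK, Lemma 3.3] for $n\ge3$). *Let $n,k\ge2$, and let $\mathit{Th}$ be the first-order theory of $L_{\alpha_{n,k}}$. Read each player's moves as the characteristic function of a set of sentences. There is a Boolean combination $A$ of lightface $\Sigma^0_{n+1}$ sets such that:*

- *every play in which I plays $\mathit{Th}$ is in $A$;*
- *no play in which II plays $\mathit{Th}$ and I does not is in $A$.*

We need to express such games at order $n$. Each additional order lets a formula keep a backtracking continuation, with which it can follow one more Turing jump of the play.

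Write $x'$ for the jump of $x$. For binary words $v,u$, let $r(v,u)$ say that $u$ *refutes* $v$: for some $e<|v|$ with $v(e)=0$, oracle machine $e$ halts within $|u|$ steps using only the oracle prefix $u$.

Put $\tau_0=\mathtt{int}\to\bullet$ and $\tau_{j+1}=\mathtt{int}\to\tau_j\to\tau_j$, so that $\tau_j$ has order $j+1$. For a formula $k:\tau_j$, define $S_j[k]:\tau_j$ by textual substitution:
$$S_0[k]=\lambda v.\ \bigvee_{a\in\{0,1\}}\ \bigwedge_{b\in\{0,1\}}k\,(vab),$$
$$S_{j+1}[k]=\lambda v.\lambda h.\ S_j\big[\lambda u.\ \mathbf{if}\ r(v,u)\ \mathbf{then}\ h\,u\ \mathbf{else}\ k\,(v0)\,\big(k\,(v1)\,h\big)\,u\big].$$

The second clause performs one step of a depth-first search for the jump. It reads more of the underlying sequence. If the current guess $v$ is refuted, it backtracks to $h$. Otherwise it tries $v0$ and saves the alternative $v1$.

**Lemma 3.** *Let $n\ge2$, and let $A\subseteq\mathbb N\times2^\omega$ be a Boolean combination of lightface $\Sigma^0_{n+1}$ sets. The set of $z$ such that I has a winning strategy in $G(A_z)$ is definable at order $n$.*

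Fact 1 and Lemma 3 make the theory of $L_{\alpha_{n,k}}$ definable. From it we obtain the well-orders needed in Example 1.

## 8 Related Work

Spector [Sp] identified $\omega_1^{\mathrm{CK}}$ as the closure ordinal of positive arithmetical induction. Lubarsky [Lu] located the sets definable in first-order $\mu$-arithmetic within $L$, and Bradfield [Br] related them to games on differences of $\Sigma^0_2$ sets. Theorem 3 is a counterpart of Lubarsky's analysis for every order from 2 on.

For HFL$_{\mathbf Z}$, the closest work is by Tsukada [Ts]. He compares the logical problems used in verification with verification itself, and finds that they are harder, except for first-order fixpoint arithmetic. Automated validity checkers replace $\mu$ by boundedly many unfoldings [KTST]. We know of no earlier determination of the ordinals that such approximations require.

Fact 1 belongs to a line of work begun by Friedman [Fr]. The papers [MS, AK] also prove determinacy of these games from fragments of higher-order arithmetic, and Lemma 2 is an analogue of those theorems for fixpoints. Hachtman [Ha] connects $\Sigma^0_3$ determinacy with monotone induction.

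We use Lemma 3 as a tool and claim no priority for it. Raising Borel complexity by backtracking is the idea of Duparc's eraser operation [Du], and Serre [Se] obtains such complexity in pushdown games. The transfer of strategies in its proof follows the pattern of Martin's coverings [Ma].

The locality argument behind Lemma 2 is a class version of $\kappa$-continuity, which Gouveia and Santocanale [GS] use for closure ordinals of the modal $\mu$-calculus. The drop in cardinality in Theorem 1 resembles the fact that Kleene's computations in objects of type $j+2$ branch only over type $j$ [Kl]. Abel [Ab] observes that higher kinds raise the closure ordinals of inductive types. For first-order programs, the role of recursive ordinals in Theorem 2 goes back to Apt and Plotkin [AP].

## 9 Conclusion

We have determined how far the finite unfolding argument of [KTW] extends in modal-free HFL$_{\mathbf Z}$ with computable primitives. Call-sequence formulas need all recursive ordinals and no others. Arbitrary formulas of order $n\ge2$ need the ordinals below $\gamma_n$. Stabilisation on all arguments, at types of order $n\ge3$, takes up to $\beth_{n-3}^+$ stages. Our proof does not determine the exact ordinal for a fixed order together with a fixed alternation depth.

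## Appendix

## A Proof for Section 4

By its definition, $\preceq$ is preserved when the left side shrinks or the right side grows. It is also closed under unions on the left and intersections on the right.

Moreover, $C\preceq d$ implies ${\uparrow}C\preceq d$. Indeed, if $y_0\in C$ and $y_0\le y\preceq y'$, then $y_0\preceq y'$, so $y'\in d$.

**Proof of Lemma 1.** We use induction on $\varphi$. Variables, integer expressions and atoms are immediate. So are the connectives, because $\preceq$ is inclusion at type $\bullet$.

- *Abstraction.* Suppose $(d,y)\in[\![\lambda X.\psi]\!]_N\rho$ and $(d,y)\preceq(d',y')$. The hypothesis for $\rho[X\mapsto d]$ and $\rho'[X\mapsto d']$ gives $(d',y')\in[\![\lambda X.\psi]\!]^\alpha\rho'$.

- *Application.* Suppose $y\in[\![\psi_1\psi_2]\!]_N\rho$ and $y\preceq y'$. Let $d$ and $d'$ be the two values of $\psi_2$. Then $d\preceq d'$ and $(d,y)\in[\![\psi_1]\!]_N\rho$. Hence $(d',y')\in[\![\psi_1]\!]^\alpha\rho'$.

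For a fixpoint with body $\psi$, let $F(C)=[\![\psi]\!]_N\rho[X\mapsto C]$ and $G(d)=[\![\psi]\!]^\alpha\rho'[X\mapsto d]$. By the hypothesis, $C\preceq d$ implies $F(C)\preceq G(d)$.

- *Least fixpoint.* For a $\mu$-witness, induction on $\xi$ gives $s_\xi\preceq G^{\xi+1}$. Each index $\xi$ lies in $N$, so $\xi<\alpha$ and ${\uparrow}s_\xi\preceq G^\alpha$.

- *Greatest fixpoint.* For a $\nu$-witness $s$, transfinite induction shows that ${\uparrow}s$ is related to every descending approximant of $G$. So it is related to the greatest fixpoint. ∎

## B Proof for Section 5

**Upper bound.** Let $\kappa=\beth_{n-3}$, let $y\in[\![\mu X.\varphi]\!]$, and let $F$ be as in Definition 1. We show that $y\in F^\alpha$ for some $\alpha<\kappa^+$.

Let $H$ be the set of sets of hereditary cardinality at most $\beth_\omega$. It contains all domains, all their elements, and all approximation sequences up to their closure ordinals. Hence $[\![\cdot]\!]_H$ is the standard semantics.

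Choose an elementary submodel $M$ of $H$, of cardinality $\kappa$, such that $y\in M$ and $\mathcal D_\sigma\subseteq M$ for all $\sigma$ of order at most $n-3$. Let $\pi:M\to N$ be its transitive collapse. By elementarity, $\pi(y)\in[\![\mu X.\varphi]\!]_N$, and $\mathcal D^N_\sigma=\pi[\mathcal D_\sigma\cap M]$ for every $\sigma$.

We claim that, for $\sigma$ of order at most $n-2$, the map $\pi$ fixes every element of $\mathcal D_\sigma\cap M$, and $\preceq$ agrees with the order of $\mathcal D_\sigma$. This is clear for $\mathtt{int}$. For a predicate type, we use induction on $\sigma$. Its argument types have order at most $n-3$, so all $\sigma$-tuples lie in $M$ and are fixed by $\pi$. Thus $\pi(d)=d$. Also, $d\preceq d'$ says that every tuple above a tuple of $d$ is in $d'$, which means $d\subseteq d'$.

Now let $d\in M$ be a predicate of order at most $n-1$. By the claim, $\pi(d)=d\cap M$. If $t\in\pi(d)$ and $t\preceq t'$, then $t\le t'$, so $t'\in d$. Hence $\pi(d)\preceq d$.

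The components of $y$ have order at most $n-1$, so $\pi(y)\preceq y$. Lemma 1 and (1) give $y\in F^\alpha$, where $\alpha$ is the least ordinal outside $N$. Since $|N|=\kappa$, we have $\alpha<\kappa^+$.

**Lower bound.** Put $\sigma_0=\mathtt{int}$ and $\sigma_{j+1}=\sigma_j\to\bullet$. The domain $\mathcal D_{\sigma_j}$ has an antichain of size $\beth_j$. This is clear for $j=0$. An infinite antichain of size $\lambda$ has $2^\lambda$ pairwise incomparable subsets, and their upward closures form an antichain at the next type.

Give $X$ in (2) the type $(\sigma_{n-2}\to\sigma_{n-2})\to\sigma_{n-2}$, which has order $n$. For $\beta<\kappa^+$, choose distinct elements $a_\xi$ ($\xi<\beta$) of an antichain in $\mathcal D_{\sigma_{n-3}}$. Define
$$c_\xi={\uparrow}\{a_\eta\mid\eta<\xi\},\qquad g(c)=\bigcup\{c_{\xi+1}\mid\xi<\beta,\ c_\xi\subseteq c\}.$$
The map $g$ is monotone, and $g^\xi=c_\xi$ for $\xi\le\beta$. This sequence is strictly increasing, so the closure ordinal of (2) is at least $\beta$. ∎

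## C Proof for Section 6

Let $\mathcal C$ be the set of calls reachable from $\mathbf{main}$ by $\rightsquigarrow$. We use the following fact, which is established in the completeness proof of [KTW, Appendix E.3].

**Fact 2.** *There are values $d_c$ for $c\in\mathcal C$, with $d_{\mathbf{main}}$ true, such that every call $c$ of $f_i$ satisfies $d_c\subseteq[\![\varphi_i]\!]\rho_c$. Here $\rho_c(f_j)$ is the union of the $d_{c'}$ over all calls $c'$ of $f_j$ with $c\rightsquigarrow c'$.*

**Upper bound.** Assume that the formula is valid. For $c\in\mathcal C$ a call of $f_i$, let $N_i(c)$ be the set of calls of $f_i$ reached from $c$ by a nonempty path whose intermediate calls all have index greater than $i$.

If $f_i$ is bound by $\mu$, the relation $c'\in N_i(c)$ is well-founded. Otherwise there would be an infinite path whose largest recurring priority is that of $f_i$, which is odd. The relation is recursively enumerable, so its height is a recursive ordinal. Choose a recursive $\alpha$ above all these heights.

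For a valuation $\rho$ of $f_1,\dots,f_{i-1}$, define its extension $\mathrm{Sol}_i(\rho)$ to all the functions, as follows. Put $\mathrm{Sol}_{m+1}(\rho)=\rho$. For $i\le m$, put
$$F(x)=[\![\varphi_i]\!]\,\mathrm{Sol}_{i+1}(\rho[f_i\mapsto x]),\qquad\mathrm{Sol}_i(\rho)=\mathrm{Sol}_{i+1}(\rho[f_i\mapsto d]),$$
where $d$ is $F^\alpha$ if $f_i$ is bound by $\mu$, and the greatest fixpoint of $F$ otherwise. The truncated value of the HES is $\mathrm{Sol}_1(\emptyset)(\mathbf{main})$.

Call a set $T\subseteq\mathcal C$ of calls of $f_i,\dots,f_m$ *closed over $\rho$* if every successor $c'$ of a member of $T$ either belongs to $T$, or is a call of some $f_j$ with $j<i$ and $d_{c'}\subseteq\rho(f_j)$.

*Claim.* If $T$ is closed over $\rho$, then $d_c\subseteq\mathrm{Sol}_i(\rho)(f_j)$ for every call $c\in T$ of $f_j$.

We use downward induction on $i$. The case $i=m+1$ is empty.

Let $c\in T$ be a call of $f_i$, and suppose that $x$ contains $d_{c'}$ for every $c'\in N_i(c)$. Consider the calls of index greater than $i$ that are reached from $c$ through such calls only. They form a set closed over $\rho[f_i\mapsto x]$. By the induction hypothesis, $\rho_c$ is below $\mathrm{Sol}_{i+1}(\rho[f_i\mapsto x])$. Fact 2 then gives $d_c\subseteq F(x)$.

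- If $f_i$ is bound by $\nu$, take for $x$ the union of the $d_c$ over all calls of $f_i$ in $T$. Then $x\subseteq F(x)$, so $x\subseteq d$.
- If $f_i$ is bound by $\mu$, induction on the height $\xi$ of $c$, with $x=F^\xi$, gives $d_c\subseteq F^{\xi+1}\subseteq d$.

In both cases, the remaining calls of $T$ form a set closed over $\rho[f_i\mapsto d]$. One more use of the induction hypothesis proves the claim.

Taking $i=1$ and $T=\mathcal C$ shows that the rank is at most $\alpha$.

**Lower bound.** For a computable well-order $\prec$ of $\mathbb N$, take the program
$$\mathbf{main}=h\,0,\qquad h\,i=f\,i\ \Box\ h\,(i+1),\qquad f\,i=g\,i\,0,$$
$$g\,i\,j=(\mathbf{if}\ j\prec i\ \mathbf{then}\ f\,j\ \mathbf{else}\ (\,))\ \Box\ g\,i\,(j+1),$$
where $\Box$ is nondeterministic choice. Give $f$ priority 1 and the other functions priority 0.

The resulting formula has order 1. It says that every natural number satisfies $f$, and the approximants of $f$ on $\mathbb N$ are those of Example 1. So it is valid, and its rank is at least the order type of $\prec$. ∎

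## D Proofs for Section 7

### D.1 Proof of Lemma 2

Let $T_n$ be ZFC without power set, formulated with collection, together with $V=L$ and "$\mathcal P^{n-2}(\omega)$ exists". Each of its axioms holds in $L_{\alpha_{n,k}}$ for all large $k$.

We reason in $T_n$, reading the clauses of Section 4 with the universe in place of $N$. In Lemma 4 and its proof, $[\![\cdot]\!]$ denotes this class-valued semantics.

For $j\le n-2$, a domain of order $j$ is a set that injects into $\mathcal P^j(\omega)$, by induction on $j$. So the tuples of any type of order at most $n-1$ form a set. By separation, every subformula of order at most $n-1$ has a set as its value. This includes every argument.

A valuation assigns definable upward-closed classes to variables of order $n$, and domain elements to the other variables. A *small restriction* of $\rho$ replaces each class $\rho(X)$ of order $n$ by ${\uparrow}s$ for some set $s\subseteq\rho(X)$. Any set of small restrictions has an upper bound that is again a small restriction.

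**Lemma 4.** *For each order-$n$ formula $\varphi$, and each choice of definitions for the classes involved, $T_n$ proves the following.*

- *(a) The class $[\![\varphi]\!]\rho$ is upward closed and monotone in $\rho$.*
- *(b) Each set $s\subseteq[\![\varphi]\!]\rho$ is contained in $[\![\varphi]\!]\rho'$ for some small restriction $\rho'$ of $\rho$.*
- *(c) Let $F(C)=[\![\psi]\!]\rho[X\mapsto C]$. If $\varphi=\mu X.\psi$, its value is the least definable upward-closed class $C$ with $F(C)\subseteq C$. If $\varphi=\nu X.\psi$, it is the greatest one with $C\subseteq F(C)$.*
- *(d) $[\![\varphi^\perp]\!]\rho^\perp=([\![\varphi]\!]\rho)^\perp$.*

**Proof.** Each part is an induction on $\varphi$, carried out in the metatheory.

*(a)* This is immediate from the clauses. A witness remains a witness when $\rho$ grows.

*(b)* By collection and (a), it suffices to treat one tuple $y$. For a variable of order $n$, take ${\uparrow}\{y\}$. Other variables, atoms, connectives and abstractions are immediate.

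For an application $\psi_1\psi_2$, the value $d$ of $\psi_2$ is a set or an integer. Apply the hypothesis to the tuple $(d,y)$ for $\psi_1$, and, if $d$ is a set, to $d$ for $\psi_2$. Take a common upper bound $\rho'$. By (a), the value of $\psi_2$ under $\rho'$ is still $d$, so $y$ belongs to the value of the application.

For a fixpoint, choose a witness for $y$. It demands set-many inclusions of the form $s\subseteq[\![\psi]\!]\rho[X\mapsto{\uparrow}s']$. By the hypothesis and (a), each of them holds with a small restriction in place of $\rho$. Collection gives one small restriction for all of them.

*(c)* Parts (a) and (b) imply:

$(*)$ if a set $s$ is contained in $F(C)$, then $s\subseteq F({\uparrow}s')$ for some set $s'\subseteq C$.

When $X$ has order below $n$, we simply take $s'=C$.

Let $U$ be the value of $\nu X.\psi$. Each witness satisfies $s\subseteq F({\uparrow}s)\subseteq F(U)$, so $U\subseteq F(U)$.

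Conversely, suppose $C\subseteq F(C)$ and $y\in C$. Put $s_0=\{y\}$. By $(*)$, let $s_{i+1}$ be the $<_L$-least subset of $C$ with $s_i\subseteq F({\uparrow}s_{i+1})$. Then $\bigcup_is_i$ is a $\nu$-witness containing $y$. Hence $C\subseteq U$.

Now let $U$ be the value of $\mu X.\psi$. If $F(C)\subseteq C$, induction along each witness gives $U\subseteq C$.

It remains to show $F(U)\subseteq U$. If $y\in F(U)$, then $y\in F({\uparrow}s)$ for a set $s\subseteq U$, by $(*)$. Collection gives a set of $\mu$-witnesses that cover $s$. Pad them with empty sets to a common length and take their union index by index. By monotonicity, the result is a $\mu$-witness. Appending $\{y\}$ gives a witness for $y$.

*(d)* The map $\perp$ is an order-reversing involution that preserves definability. This settles the cases other than fixpoints. For a fixpoint, the hypothesis says that the body of the dual denotes $C\mapsto F(C^\perp)^\perp$. The result follows from (c), applied to the formula and to its dual. ∎

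We can now prove Lemma 2. Given $\varphi$, finitely many axioms of $T_n$ prove that its value is a set and that $\varphi^\perp$ denotes the complement. For large $k$, these axioms hold in $N=L_\alpha$, where $\alpha=\alpha_{n,k}$. The computable primitives have their true meaning in $N$.

Return to the standard semantics. Lemma 1 and (1) give
$$[\![\varphi]\!]_N\subseteq[\![\varphi]\!]^\alpha\subseteq[\![\varphi]\!],\qquad[\![\varphi^\perp]\!]_N\subseteq[\![\varphi^\perp]\!].$$
The two left-hand sides are complementary, and so are the two right-hand sides. So all the inclusions are equalities, and $[\![\varphi]\!]\in N$. ∎

### D.2 Proof of Lemma 3

We use the game-based characterisation of [KTW, Appendix D]. Its complete primes are the sets ${\uparrow}\{y\}$, so it reads as follows.

**Fact 3.** *Consider an HES with equations $X_i=\varphi_i$ ($1\le i\le m$). At a position $(y,X_i)$, Proponent chooses a valuation $\rho$ with $y\in[\![\varphi_i]\!]\rho$. Opponent then chooses a position $(y',X_j)$ with $y'\in\rho(X_j)$. A player who cannot move loses. Proponent wins an infinite play if the outermost variable visited infinitely often is bound by $\nu$. Then $y$ belongs to the value of $X_1$ if and only if Proponent wins from $(y,X_1)$.*

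Write $S_j(k)$ for the semantic operation corresponding to $S_j[k]$. We define a game $\Gamma_j$ on $\tau_j$-tuples, with a payoff set $B\subseteq2^\omega$.

At a tuple $y$ whose first component is the word $v$, Proponent chooses $k\in\mathcal D_{\tau_j}$ with $y\in S_j(k)$. Opponent chooses a tuple of $k$ whose first component extends $v$ by one bit, or by two bits if $j=0$. A player who cannot move loses. Proponent wins an infinite play if the union of the first components belongs to $B$.

**Lemma 5.** *Let $y_0$ be a $\tau_j$-tuple with first component $\epsilon$, and let $h_0\in\mathcal D_{\tau_j}$. If Proponent wins $\Gamma_{j+1}$ from $(\epsilon,h_0,y_0)$ with payoff $B$, then she wins $\Gamma_j$ from $y_0$ with payoff $\{x\mid x'\in B\}$.*

**Proof.** Fix a winning strategy in $\Gamma_{j+1}$. When $\Gamma_j$ is at $y$, Proponent keeps a partial play $\pi$ of $\Gamma_{j+1}$ that follows this strategy and ends in some $(v,h,y)$.

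For each prefix $w$ of $v$, the play $\pi$ has one position with first component $w$. Let $h_w$ be its second component, and let $k_w$ be the strategy's reply at that point. She maintains the following invariant on $\pi$:

$(\dagger)$ at a position whose first component has the form $w01^\ell$, the second component is $k_w\,(w1)\,h_w$.

Initially, $\pi$ consists of $(\epsilon,h_0,y_0)$ alone. At each round, $(v,h,y)\in S_{j+1}(k_v)$. This means that $y\in S_j(g)$ for
$$g=\lambda u.\ \mathbf{if}\ r(v,u)\ \mathbf{then}\ h\,u\ \mathbf{else}\ k_v\,(v0)\,\big(k_v\,(v1)\,h\big)\,u.$$
Proponent plays $g$. Let Opponent answer with $\bar y\in g$, whose first component is $u$.

- If $r(v,u)$ fails, then $(v0,\ k_v\,(v1)\,h,\ \bar y)\in k_v$. She extends $\pi$ by this position.
- If $r(v,u)$ holds, then $\bar y\in h$, and $v$ contains a 0. Write $v=w01^\ell$. By $(\dagger)$, we have $(w1,h_w,\bar y)\in k_w$. She cuts $\pi$ back to $w$ and extends it by this position.

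Both updates are legal Opponent moves in $\Gamma_{j+1}$, and both preserve $(\dagger)$. So Proponent can always move.

Consider an infinite play of $\Gamma_j$, with limit $x$. The successive words $v$ increase strictly in depth-first order, so no word is visited twice. We show by induction that every prefix of $x'$ is visited.

Suppose that a prefix $w$ of $x'$ is visited. No prefix of $x$ refutes $w$, so the next word visited is $w0$. If $w0$ is a prefix of $x'$, we are done.

Otherwise, from some round on, every extension of $w0$ is refuted. Each further round spent among these extensions removes a 0 from $v$. So the search eventually leaves them. It can do so only from a word $w01^\ell$, and it then visits $w1$.

The partial plays kept at the visits to the prefixes of $x'$ therefore extend one another. Their union is an infinite play of $\Gamma_{j+1}$ that follows the winning strategy and has limit $x'$. Hence $x'\in B$. ∎

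We now prove Lemma 3. By the uniform version of Post's theorem, there is a Boolean combination $B$ of $\Sigma^0_2$ sets such that
$$x\in A_z\iff x^{(n-1)}\in B_z.$$
A $\Pi^0_2$ condition says that infinitely many prefixes satisfy a computable predicate. Thus $B$ is a Muller condition on finitely many such predicates. The usual conversion to a parity condition gives a computable map $\mathrm{col}(z,v)\in\{0,\dots,d\}$ such that a sequence is in $B_z$ exactly when the largest colour taken by infinitely many of its prefixes is even.

Let $K:\tau_{n-1}$ be the formula that maps $v$ to $X_{\mathrm{col}(z,v)}\,v$, written as a finite case distinction. Consider the HES
$$X_d=S_{n-1}[K];\ \ \dots\ ;\ \ X_0=S_{n-1}[K],$$
where $X_c$ is bound by $\nu$ for even $c$ and by $\mu$ for odd $c$.

Put $y_0=(\epsilon)$ and $y_{j+1}=(\epsilon,\bot,y_j)$, where $\bot$ is the constantly false predicate. Let $\Phi(z)$ be $X_d$ applied to $y_{n-1}$. Since $\tau_{n-1}$ has order $n$, the formula $\lambda z.\Phi(z)$ has order $n$.

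Suppose $\Phi(z)$ is true. By Fact 3, Proponent wins the game of the HES. She then wins $\Gamma_{n-1}$ with payoff $B_z$, as follows. When her strategy chooses $\rho$, she plays $[\![K]\!]\rho$. An answer $y$ with first component $v$ belongs to $\rho(X_{\mathrm{col}(z,v)})$, so she treats it as the move $(y,X_{\mathrm{col}(z,v)})$. The two winning conditions agree.

Applying Lemma 5 $n-1$ times, she wins $\Gamma_0$ from $\epsilon$ with payoff $A_z$. Each of her moves $k$ at a word $v$ supplies a bit $a$ such that both $va0$ and $va1$ are in $k$. These bits form a winning strategy for I in $G(A_z)$.

Suppose instead that $\Phi(z)$ is false, so that its dual is true. Conditionals are self-dual. The dual is therefore the same construction with three changes:

- the connectives in $S_0$ are exchanged;
- $\mu$ and $\nu$ are exchanged;
- the initial continuations are constantly true.

The proof of Lemma 5 used neither the definition of $S_0$ nor the value of $h_0$. So the same argument applies with the complementary payoffs, and gives a winning strategy for II. Hence $\Phi(z)$ is true exactly when I wins. ∎

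### D.3 Proof of Theorem 3

Fix $k\ge2$, and let $\alpha=\alpha_{n,k}$. Let $\mathit{Th}$ and $A$ be as in Fact 1.

*The theory is definable at order $n$.* For a sentence $\theta$, let $A_\theta$ consist of the plays in $A$ in which I accepts $\theta$. If $\theta\in\mathit{Th}$, then I wins $G(A_\theta)$ by playing $\mathit{Th}$.

If $\theta\notin\mathit{Th}$, then II wins by playing $\mathit{Th}$. Indeed, either I also plays $\mathit{Th}$ and rejects $\theta$, or the play is outside $A$. So Lemma 3 applies. By duality and the definability of quantifiers, every set arithmetical in $\mathit{Th}$ is also definable at order $n$.

*Every element of $L_\alpha$ is definable in $L_\alpha$ without parameters.* The definable elements form an elementary submodel, because $<_L$ is definable. By condensation, this submodel is isomorphic to some $L_\beta$ with $\beta\le\alpha$. The minimality of $\alpha$ gives $\beta=\alpha$, and the assertion follows.

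This has three consequences.

- Every set of integers in $L_\alpha$ is computable from $\mathit{Th}$, and hence definable at order $n$.
- Every $\beta<\alpha$ is the type of a well-order computable from $\mathit{Th}$. To obtain it, represent each ordinal below $\beta$ by its least defining formula.
- By Tarski's theorem, $\mathit{Th}\notin L_\alpha$. By Lemma 2, $\mathit{Th}\in L_{\alpha_{n,k'}}$ for some $k'$. Hence $\alpha_{n,k}<\gamma_n$.

Part 1 follows from the first consequence and Lemma 2.

For the upper bounds in parts 2 and 3, Lemma 2 and (1) bound each closure ordinal and each rank by some $\alpha_{n,k}$. This is below $\gamma_n$ by the third consequence.

For the lower bounds, let $\beta<\gamma_n$. By the second consequence, some well-order of type $\beta$ is definable at order $n$. Example 1 then gives an order-$n$ formula with closure ordinal exactly $\beta$, and a valid order-$n$ formula of rank at least $\beta$. ∎
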